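# Faster Algorithms for Stochastic Lot-Sizing Problems with Backlogging

Claude

*Autonomous unpublished manuscript*

We study single-item lot-sizing with setup costs and backlogging on a scenario tree with $n$ nodes whose leaves all lie in the last period $T$. For varying capacities, on trees in which every non-leaf node has at least two children, Guan computed the optimal value function in $\mathcal O(n^4)$ time. We compute it in $\mathcal O(n^2\log n)$ time under the same assumption. The exponent 2 is optimal, because this function can have $\omega(n^2)$ breakpoints. For the uncapacitated problem, with no assumption on branching, we lower the time needed to find an optimal plan from $\mathcal O(n^2)$ to $\mathcal O(\min\{nT\log n,(n\log n)^{3/2}\})$. For constant capacities we lower it from $\mathcal O(n^2T\log n)$ to $\mathcal O(n^2T)$, and to $\mathcal O((n\log n)^{3/2})$ when every non-leaf node has at least two children.

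*Key words:* lot-sizing; dynamic programming; stochastic programming; computational complexity

*MSC subject classification:* Primary: 90C39, 90C15; Secondary: 90B05, 68Q25

---

## 1. Introduction

The lot-sizing problem asks when and how much to produce so that setup, production and inventory costs are as small as possible. Its deterministic version has a long algorithmic history (see the survey of Brahimi et al. [3]). Wagner and Whitin [19] solved the uncapacitated case in $\mathcal O(T^2)$ time, and $\mathcal O(T\log T)$ algorithms followed (see, e.g., Aggarwal and Park [2]). The problem remains polynomial with a constant capacity (Florian and Klein [6]) and is $\mathcal{NP}$-hard with varying capacities (Florian et al. [7]).

Uncertain demands, costs and capacities can be described by a scenario tree, and running times are then measured in its number of nodes $n$. Guan and Miller [11] gave polynomial algorithms for stochastic uncapacitated lot-sizing (SULS). Guan [9] added backlogging and also treated varying capacities (SCLS) and constant capacities (SCCLS). His algorithm for SCLS assumes that the tree is *branching*, meaning that every non-leaf node has at least two children. Later work covers inventory bounds (Guan and Liu [10]) and random lead times, again in $\mathcal O(n^2)$ time (Jiang and Guan [12]). As far as we know, the bounds of [9] are the best available for its three problems. We improve all of them.

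| Problem with backlogging | Tree | Guan [9] | This paper |
|---|---|---|---|
| SCLS, time for the value function | branching | $\mathcal O(n^4)$ | $\mathcal O(n^2\log n)$ |
| SCLS, worst-case number of breakpoints | branching | $\mathcal O(n^3)$ | $\mathcal O(n^2\log n)$ and $\omega(n^2)$ |
| SULS, time for an optimal plan | any | $\mathcal O(n^2)$ | $\mathcal O(\min\{nT\log n,(n\log n)^{3/2}\})$ |
| SCCLS, time for an optimal plan | any | $\mathcal O(n^2T\log n)$ | $\mathcal O(n^2T)$ |
| SCCLS, time for an optimal plan | branching | $\mathcal O(n^2T\log n)$ | $\mathcal O((n\log n)^{3/2})$ |

The first row is our main result. The analysis in [9] allows the number of breakpoints to grow by a factor of four per period. We count the convex breakpoints separately from the others and show that the true growth rate is two.

Several of our tools are known. The location of the convex breakpoints comes from [9]. Dynamic programming over cumulative production levels appears in Kırca [13], and Mehiri et al. [15] implement it in linear time per period. Kolmogorov et al. [14] proved a doubling bound for tree recursions with a fixed charge and no capacity. Storing piecewise linear functions in mergeable search trees follows Shah and Farach-Colton [17] and Carlson and Eppstein [5]. Matrix searching was applied to lot-sizing in [2].

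Section 2 gives the model and the basic recursion. Section 3 treats SULS. Section 4 contains the algorithm and the lower bounds for SCLS. Section 5 treats SCCLS, and Section 6 concludes.

## 2. Notation and a Mathematical Formulation

The scenario tree has node set $\mathcal V$, with $n=|\mathcal V|\ge2$, and root $1$. Node $i$ has period $t(i)$, parent $i^-$, children $\mathcal C(i)$ and descendants $\mathcal V(i)$, including $i$ itself. As in [9], the root lies in period $1$ and all leaves lie in period $T$. The *height* of $i$ is $\tau(i)=T-t(i)+1$. In a branching tree,
$$|\mathcal V(i)|\ge 2^{\tau(i)}-1,\qquad\text{and in particular}\qquad 2^T\le n+1. \tag{1}$$

Node $i$ has demand $d_i$, capacity $\mu_i$, setup cost $\beta_i>0$, and unit production, holding and backlogging costs $\alpha_i,h_i,b_i$. All data are nonnegative, and probabilities are absorbed into the costs. Given the initial inventory $s_{1^-}=z_0$, the problem is
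$$\begin{aligned}\min\ &\sum_{i\in\mathcal V}\big(\alpha_ix_i+\beta_iy_i+\max\{h_is_i,-b_is_i\}\big)\\ \text{s.t. }&s_i=s_{i^-}+x_i-d_i,\quad 0\le x_i\le\mu_iy_i,\quad y_i\in\{0,1\}\qquad\forall i\in\mathcal V.\end{aligned}$$
In SULS every $\mu_i$ is infinite, with $\infty\cdot0=0$. In SCCLS every $\mu_i$ equals a finite $\mu$. Running times count arithmetic operations and comparisons, and logarithms have base 2. Piecewise linear functions are continuous and have finitely many pieces.

Our state variable is the *level*, that is, the initial inventory plus all production so far. Let $D_i$ be the total demand on the path from the root to $i$, and put $c_i(z)=\max\{h_i(z-D_i),b_i(D_i-z)\}$. Let $F_i(z)$ be the optimal cost in $\mathcal V(i)$ when node $i$ is entered at level $z$. Then
$$G_i=c_i+\sum_{k\in\mathcal C(i)}F_k,\qquad F_i(z)=\min\Big\{G_i(z),\ \beta_i+\min_{z\le w\le z+\mu_i}\big[\alpha_i(w-z)+G_i(w)\big]\Big\}. \tag{2}$$
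The function $\mathcal H(i,s)$ of [9] equals $F_i(s+D_i-d_i)$, and the *optimal value function* is $F_1$.

Define finite sets of *anchors* by
$$A_i=\{D_i\}\cup\bigcup_{k\in\mathcal C(i)}B_k,\qquad B_i=A_i\cup(A_i-\mu_i),$$
where $B_i=A_i$ if $\mu_i=\infty$. The *cells* of a finite set $A\subset\mathbb R$ are the maximal open intervals in $\mathbb R\setminus A$. The next proposition restates the structure found in Propositions 4.1–4.3 of [9] in the form we need.

**PROPOSITION 2.1** *The functions $G_i$ and $F_i$ are nonnegative and piecewise linear. The function $G_i$ is concave on each cell of $A_i$, and $F_i$ is concave on each cell of $B_i$. Moreover,*
$$F_i(z)=\min\big\{G_i(z),\ \ \beta_i+\alpha_i\mu_i+G_i(z+\mu_i),\ \ \beta_i-\alpha_iz+M_i(z)\big\}, \tag{3}$$
*where $M_i(z)=\min\{\alpha_ia+G_i(a):a\in A_i,\ z\le a\le z+\mu_i\}$ and $\min\emptyset=+\infty$. The middle term is omitted if $\mu_i=\infty$.*

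PROOF. We use induction on the height. The claims about $G_i$ follow from those about the children, since the only possible breakpoint of $c_i$ is $D_i$.

The function $\alpha_iw+G_i(w)$ is concave on each cell of $A_i$. On the last cell it is also bounded below, and hence nondecreasing. So the inner minimum in (2) is attained at $z$, at a finite endpoint $z+\mu_i$, or at a point of $A_i$. The choice $w=z$ costs more than $G_i(z)$. This proves (3).

Let $I$ be a cell of $B_i$. Then $I$ lies in a cell of $A_i$, and so does $I+\mu_i$ when $\mu_i$ is finite. Also, $M_i$ is constant on $I$. By (3), $F_i$ is concave and piecewise linear on $I$. Finally, (2) expresses $F_i$ as a nonnegative infimum of translates of $G_i$ plus constants. These share one Lipschitz constant, so $F_i$ is continuous. □

## 3. A Subquadratic Algorithm for SULS with Backlogging

In this section $A_i=B_i=\{D_k:k\in\mathcal V(i)\}$. We first give an algorithm that is fast for shallow trees. We then combine it with a procedure for long paths.

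### 3.1 Value functions

We write a piecewise linear function as $f(z)=u+vz+\sum_p\lambda_p(z-p)^+$. The keys $p$ and their weights $\lambda_p$ are kept in a balanced search tree, and each vertex stores the sums of $\lambda_p$ and of $p\lambda_p$ over its subtree. During a descent, these sums give the value and the one-sided slopes of $f$ at each visited key in constant time. Evaluation, insertion and deletion take logarithmic time.

We also use the following known fact (Brown and Tarjan [4]; see Sun et al. [18] for trees with subtree sums). Two such trees with $1\le m\le m'$ keys can be united, adding the weights of equal keys, in $\mathcal O(m\log(1+m'/m))$ time.

**PROPOSITION 3.1** *For SULS with backlogging, $F_1$ has $\mathcal O(nT)$ breakpoints. It can be computed in $\mathcal O(nT\log n)$ time, together with an optimal decision rule for every node and every level.*

PROOF. We process the nodes from the leaves upward. At node $i$ we perform four steps.

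*Step 1.* Obtain the search tree of $G_i$ by uniting those of the children and adding $c_i$.

*Step 2.* Sort $A_i$ as $a_1<\dots<a_m$, and put $a_0=-\infty$. Evaluate $G_i$ at the anchors. By suffix minima, form the lines
$$L_j(z)=\beta_i-\alpha_iz+\min_{k\ge j}\{\alpha_ia_k+G_i(a_k)\},\qquad j=1,\dots,m.$$
By (3), $F_i=\min\{G_i,L_j\}$ on $(a_{j-1},a_j]$, and $F_i=G_i$ on $(a_m,\infty)$.

*Step 3.* Find $J_j=\{z\in(a_{j-1},a_j]:G_i(z)>L_j(z)\}$ for each $j$. Since $G_i-L_j$ is concave on $(a_{j-1},a_j]$, this set is an interval. One descent, guided by the sign of the slope, finds where $G_i-L_j$ stops increasing in this range. Two more descents, guided by the sign of the value, find the endpoints of $J_j$. Record $J_j$ and the minimizing anchor in $L_j$. It is optimal to produce up to that anchor from any level in $J_j$, and not to produce outside $\bigcup_jJ_j$.

*Step 4.* Compute the slope change of $F_i$ at each finite endpoint of a nonempty $J_j$. The slope is $-\alpha_i$ on a side covered by one of these intervals, and it is the slope of $G_i$ otherwise. Then delete all keys interior to the intervals, and set the weights at the endpoints to the computed slope changes. If $J_1$ is unbounded, replace $u+vz$ by $L_1$. The result has the same leftmost piece and the same slope changes as the continuous function $F_i$, so it equals $F_i$.

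Node $i$ inserts at most $2|\mathcal V(i)|+1$ keys, and $\sum_i|\mathcal V(i)|\le nT$. Hence the total number of insertions is $P=\mathcal O(nT)$, which bounds the number of breakpoints. Each deletion is charged to an insertion. So all work other than the unions takes $\mathcal O(nT\log n)$ time.

Call the number of insertions ever made into a search tree, or into trees united with it, its *mass*. The mass is at least the number of keys, and $x\log(1+y/x)$ increases in both arguments. A union of trees with masses $x\le y$ therefore costs $\mathcal O(x\log((x+y)/x))$. Charge $\log((x+y)/x)$ to each of the $x$ insertions of the lighter tree. The charges to one insertion telescope to at most $\log P$. Thus all unions take $\mathcal O(P\log P)=\mathcal O(nT\log n)$ time. □

### 3.2 Algorithm and computational complexity analysis

Fix $z_0$, and sort $\Gamma=\{z_0\}\cup\{D_k:k\in\mathcal V\}$. A *table* lists the values of a function on $\Gamma$. Since $A_i\subseteq\Gamma$, formula (3) shows that (2) remains valid when $z$ and $w$ are restricted to $\Gamma$. Computing a table at every node gives the $\mathcal O(n^2)$ bound of [9]. The following lemma, proved in Appendix A, lets us skip most of these tables.

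**LEMMA 3.1** *Let $\Theta$ be a table. For $t=1,\dots,\ell$, with $\ell\le n$, let $\alpha_t\ge0$ and $\beta_t>0$ be given, and let $c_t$ be piecewise linear with all breakpoints in a common set $E\subseteq\Gamma$ of size $q$. On $\Gamma$, define*
$$f_{\ell+1}=\Theta,\qquad g_t=c_t+f_{t+1},\qquad f_t(z)=\min\Big\{g_t(z),\ \min_{w\in\Gamma,\,w\ge z}\big[\beta_t+\alpha_t(w-z)+g_t(w)\big]\Big\}.$$
*The table of $f_1$ can be computed in $\mathcal O(n\log^2n+\ell(q+1)\log n)$ time. Afterwards, an optimal sequence of levels from any $z\in\Gamma$ can be traced in $\mathcal O(\ell)$ time.*

**THEOREM 3.1** *For a given initial inventory, SULS with backlogging can be solved in $\mathcal O(\min\{nT\log n,(n\log n)^{3/2}\})$ time on every scenario tree, branching or not.*

PROOF. Let $H=\lceil\sqrt{n\log n}\,\rceil$. If $T\le H$, use Proposition 3.1. Assume now that $T>H$.

The nodes of height $H$ have disjoint subtrees with at least $H$ nodes each, so there are at most $n/H$ of them. Apply Proposition 3.1 to these subtrees, in $\mathcal O(nH\log n)$ total time. Tabulate each resulting function in $\mathcal O(n\log n)$ time.

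The nodes of height at least $H$ form a tree with at most $n/H$ leaves. Cutting below every node with several children splits the nodes of height greater than $H$ into at most $2n/H$ paths. Subdivide these into at most $3n/H$ paths with at most $H$ nodes each.

Process the paths from the bottom up. For a path with $\ell$ nodes, let $\Theta$ be the sum of the tables of the children of its last node. Apply Lemma 3.1, with $E$ the set of the at most $\ell$ cumulative demands on the path. Each table enters only one sum, and the path lengths add up to at most $n$. The total time is therefore
$$\mathcal O\Big(\frac nH\,n\log^2n+nH\log n\Big)=\mathcal O\big((n\log n)^{3/2}\big).$$
To recover a plan, trace the paths downward from $z_0$, and then apply the decision rules stored in the lower subtrees. □

**REMARK 3.1** On branching trees, (1) turns this bound into $\mathcal O(n\log^2n)$.

## 4. A Near-Quadratic Algorithm for SCLS with Backlogging

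### 4.1 Number of breakpoints in the value function

Let $p_i$ be the number of breakpoints of $G_i$ outside $A_i$, and let $q_i$ be the number of breakpoints of $F_i$ outside $B_i$. The key observation is that crossings among the three terms of (3) can be charged to the anchors alone.

**LEMMA 4.1** *For every node $i$, we have $p_i\le\sum_{k\in\mathcal C(i)}q_k$ and $q_i\le2p_i+6|A_i|$.*

PROOF. A breakpoint of $G_i$ outside $A_i$ is a breakpoint of $F_k$ for some child $k$, and it lies outside $B_k$. This gives the first inequality.

For a cell $I$ of $B_i$, let $u_I$ and $v_I$ count the breakpoints of $G_i$ in $I$ and in $I+\mu_i$, with $v_I=0$ if $\mu_i=\infty$. The cells are disjoint and avoid $A_i$, and the same holds for their translates. Hence $\sum_Iu_I\le p_i$ and $\sum_Iv_I\le p_i$.

On $I$, the first two terms of (3) are concave, so they are minima of $u_I+1$ and $v_I+1$ affine functions. The third term is affine or $+\infty$. Each affine function contributes at most one piece to a minimum of affine functions. Therefore $F_i$ has at most $u_I+v_I+2$ breakpoints in $I$. Summing over the at most $2|A_i|+1\le3|A_i|$ cells gives the second inequality. □

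Put $W_i=\sum_{k\in\mathcal V(i)}2^{t(k)-t(i)}$. Then
$$W_i=1+2\sum_{k\in\mathcal C(i)}W_k\qquad\text{and}\qquad W_i\le2^{\tau(i)}|\mathcal V(i)|. \tag{4}$$

**PROPOSITION 4.1** *We have $|A_i|\le W_i$, and each of $G_i$ and $F_i$ has at most $8\tau(i)W_i$ breakpoints. In particular, on a branching tree $F_1$ has $\mathcal O(n^2\log n)$ breakpoints.*

PROOF. Since $|A_i|\le1+2\sum_{k\in\mathcal C(i)}|A_k|$, induction and (4) give $|A_i|\le W_i$. A second induction, using Lemma 4.1, gives $q_i\le6\tau(i)W_i$, because
$$q_i\le2\sum_{k\in\mathcal C(i)}6(\tau(i)-1)W_k+6W_i\le6(\tau(i)-1)W_i+6W_i.$$
Lemma 4.1 and (4) then give $p_i\le3\tau(i)W_i$. Adding the at most $2W_i$ anchors proves the bound. The last statement follows from (1) and (4). □

### 4.2 Algorithm and computational complexity analysis

**THEOREM 4.1** *On a branching tree, the optimal value function of SCLS with backlogging can be computed in $\mathcal O(n^2\log n)$ time. On an arbitrary scenario tree with at most $\Delta$ children per node, it can be computed in $\mathcal O(nT2^T\log(\Delta+2))$ time. An optimal plan for any given initial inventory is obtained within the same bounds.*

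PROOF. We store each function as a sorted list of its pieces, and each anchor set as a sorted list. From the leaves upward, we perform three steps at node $i$.

*Step 1.* Form $A_i$ and $G_i$ by a multiway merge of the children's lists with the point $D_i$, accumulating the slope changes. By Proposition 4.1 and (4), this takes $\mathcal O(\tau(i)W_i\log(|\mathcal C(i)|+2))$ time.

*Step 2.* Form $B_i$, and evaluate $\alpha_ia+G_i(a)$ for all $a\in A_i$ in one sweep. Then compute $M_i$ on the cells of $B_i$ from left to right. Both ends of the window $[z,z+\mu_i]$ move to the right, so the standard queue of candidate minima applies. An entering anchor removes all candidates of no smaller value from the back, and expired candidates leave from the front. Each anchor enters and leaves at most once. This step takes $\mathcal O(\tau(i)W_i)$ time.

*Step 3.* Sweep the three terms of (3) simultaneously. Between consecutive breakpoints of the first two terms and points of $B_i$, each term is affine or $+\infty$, so their minimum is found in constant time. Join adjacent collinear pieces. By continuity, this determines $F_i$ everywhere. This step also takes $\mathcal O(\tau(i)W_i)$ time.

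Nodes of equal height $\tau$ have disjoint subtrees, so by (4) their values $W_i$ add up to at most $2^\tau n$. Let $\Delta_\tau$ be the largest number of children of such a node. The total time is
$$\mathcal O\Big(nT\sum_{\tau=1}^T2^\tau\log(\Delta_\tau+2)\Big), \tag{5}$$
which gives the bound for arbitrary trees.

In a branching tree, (1) gives $\Delta_\tau\le4n/2^\tau$ and $2\le4n/2^\tau$. Since $\log x\le2\sqrt x$, the sum in (5) is at most
$$\sum_{\tau=1}^T2^{\tau+1}\sqrt{8n/2^\tau}=\mathcal O\big(\sqrt{n2^T}\big)=\mathcal O(n).$$
So (5) is $\mathcal O(n^2T)=\mathcal O(n^2\log n)$.

An optimal plan is found from the root downward by evaluating (3) once at each node. This takes at most one scan of the stored lists. □

**COROLLARY 4.1** *If every non-leaf node has exactly $C\ge2$ children, the optimal value function can be computed in $\mathcal O(n^{1+1/\log C}\log n)$ time.*

PROOF. From $n\ge C^{T-1}$ and $T\ge2$ we get $2^T\le2n^{1/\log C}$ and $T\log(C+2)=\mathcal O(\log n)$. □

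The corresponding bound in Corollary 4.3 of [9] is $\mathcal O(n^{2+2/\log C})$, so the exponent is halved for every $C$.

### 4.3 Lower bounds

In the instances below, every non-leaf node has zero demand. We say that a collection of trees of equal height *realizes* a function $g$ on $[0,U]$ if the sum of the functions $F$ at their roots is nonincreasing on $[0,U]$ and equals
$$g(z)-\Lambda z+K$$
there, for known constants $\Lambda>0$ and $K$. The union of two collections of the same height realizes the sum of their functions. Part (c) of the next lemma uses capacities to generate subset sums, as in the hardness proofs of [7].

**LEMMA 4.2** *Let $g$ be piecewise linear with $m$ breakpoints in $(0,U)$.*

*(a) The function $g$ is realized on $[0,U]$ by $m+1$ leaves.*

*(b) If a collection realizes $g$ on $[0,U]$ and $0<\mu<U$, then placing it under one suitable new root realizes $\min\{g(z),g(z+\mu)\}$ on $[0,U-\mu]$.*

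*(c) Let $\nu_1,\dots,\nu_r>0$ have sum $\sigma<U$. A branching tree of height $r+1$ with $\mathcal O(m+2^r)$ nodes realizes $\min_{S\subseteq\{1,\dots,r\}}g(z+\sum_{j\in S}\nu_j)$ on $[0,U-\sigma]$.*

PROOF. (a) On $[0,U]$, write $g(z)=u+vz+\sum_p\lambda_p(p-z)^+$. We use the following leaves, all with $\alpha=h=0$.

- For $\lambda_p>0$, take $d=p$, $b=\lambda_p$, $\mu=0$ and $\beta=1$. Its function is $\lambda_p(p-z)^+$.
- For $\lambda_p<0$, take $d=\mu=U$, $b=|\lambda_p|$ and $\beta=|\lambda_p|(U-p)$. On $[0,U]$ its function is $|\lambda_p|\min\{U-z,U-p\}=|\lambda_p|(U-z)+\lambda_p(p-z)^+$.
- For the last leaf, take $d=U$, $b=|v|+1$, $\mu=0$ and $\beta=1$. On $[0,U]$ its function is $(|v|+1)(U-z)$.

These functions are nonincreasing. Their sum has the required form, with $\Lambda=v+|v|+1+\sum_{\lambda_p<0}|\lambda_p|>0$.

(b) Give the new root $\alpha=h=b=0$, capacity $\mu$ and setup cost $\Lambda\mu$. Its function $G$ is nonincreasing on $[0,U]$. So for $0\le z\le U-\mu$, recursion (2) gives
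$$F(z)=\min\{G(z),\Lambda\mu+G(z+\mu)\}=\min\{g(z),g(z+\mu)\}-\Lambda z+K,$$
and this is again nonincreasing.

(c) Apply (a) once and (b) $r$ times. Give the $j$th new root one extra subtree, a complete binary tree of height $j$ with $h=b=0$ at every node. Its value function is zero. These subtrees make the tree branching and contain fewer than $2^{r+1}$ nodes in total. □

Let $\operatorname{ack}^{-1}$ denote the inverse Ackermann function. Wiernik and Sharir [20] proved that, for every $N$, there are $N$ segments in the plane whose lower envelope has $\Omega(N\operatorname{ack}^{-1}(N))$ edges.

**THEOREM 4.2** *For infinitely many $n$, there is an instance of SCLS with backlogging on a branching tree with $n$ nodes whose optimal value function has $\Omega(n^2\operatorname{ack}^{-1}(n))$ breakpoints.*

PROOF. Let $N=2^{r-1}$. Take $N$ segments as in [20], scaled to lie over the interval $(0,1)$. In each edge of the envelope, mark an abscissa at which one segment is strictly lowest and no segment ends. A small perturbation preserves these properties and makes the supporting lines distinct.

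Choose a constant $Q$ above all segments. For $0\le j<N$, extend segment $j$ to a piecewise linear function $g_j\le Q$ on $[0,1]$ that rises steeply from both ends of the segment to $Q$ and equals $Q$ elsewhere. If the ramps are steep enough, then $g_j(0)=g_j(1)=Q$, and $\min_jg_j$ agrees with the envelope near every mark. Consecutive marks lie on different lines, so $\min_jg_j$ has $\Omega(N\operatorname{ack}^{-1}(N))$ breakpoints.

Define $g(2N+j+x)=g_j(x)$ for $x\in[0,1]$, and let $g=Q$ elsewhere. This function has at most $4N$ breakpoints. Apply Lemma 4.2(c) with $U=5N$ and shifts $1,2,4,\dots,N$, whose subset sums are $0,1,\dots,2N-1$. The resulting tree has $n=\Theta(N)$ nodes. For each integer $k$ with $N\le k\le2N$ and each $x\in[0,1]$,
$$F_1(k+x)+\Lambda(k+x)-K=\min_{m=0,\dots,2N-1}g(k+m+x)=\min_jg_j(x).$$
Hence $F_1$ has $\Omega(N\operatorname{ack}^{-1}(N))$ breakpoints in each of $N+1$ disjoint open unit intervals. □

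Thus no algorithm can list the pieces of the value function in $\mathcal O(n^2)$ time, and Theorem 4.1 is optimal to within a logarithmic factor. The next theorem concerns the easier task of computing a single optimal cost.

In the *orthogonal vectors problem* we are given $u^0,\dots,u^{N-1},v^0,\dots,v^{N-1}\in\{0,1\}^\kappa$, and we ask whether $u^k\cdot v^m=0$ for some $k$ and $m$.

**THEOREM 4.3** *Let $0<\epsilon\le1$. Suppose that $F_1(0)$ can be computed in $\mathcal O(n^{2-\epsilon})$ time for SCLS with backlogging on branching trees, for half-integral data of $\mathcal O(\log n)$ bits. Then the orthogonal vectors problem can be solved in $\mathcal O((N\kappa)^{2-\epsilon})$ time.*

PROOF. By repeating vectors and coordinates, assume that $N=2^r\ge2$ and $\kappa\ge2$. Below, $k$ and $m$ range over $0,\dots,N-1$. For a coordinate $j$, put
$$Z'=\{kN+N-1:u^k_j=0\}\cup\{N^2+kN+N-1:\text{all }k\},$$
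$$Z''=\{N^2-N+m:\text{all }m\}\cup\{2N^2-N+m:v^m_j=0\}.$$
The distance functions to these sets have $\mathcal O(N)$ breakpoints, all half-integral, and slopes $\pm1$.

Apply Lemma 4.2(c) with $U=3N^2$ to the first distance function with shifts $1,2,\dots,N/2$, and to the second with shifts $N,2N,\dots,N^2/2$. We obtain two trees of height $r+1$ that realize nonnegative functions on $[0,2N^2]$. The zeros of the first are the points $kN+m$ with $u^k_j=0$ and all points $N^2+kN+m$. The zeros of the second are all points $kN+m$ and the points $N^2+kN+m$ with $v^m_j=0$. Their sum therefore vanishes exactly on
$$\{kN+m:u^k_j=0\}\cup\{N^2+kN+m:v^m_j=0\}.$$

Apply Lemma 4.2(b) with $\mu=N^2$ to this pair of trees. The result realizes a nonnegative function $e_j$ on $[0,N^2]$ that is integral at integers. For $z\in[0,N^2-1]$, we have $e_j(z)=0$ if and only if $z=kN+m$ with $u^k_jv^m_j=0$.

Together, the $\kappa$ trees realize $e=\sum_je_j$ with some constants $\Lambda$ and $K$. Place them under a root with $h=b=0$, $\alpha=\Lambda$, $\beta=1/2$ and $\mu=N^2-1$. Then
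$$F_1(0)=K+\min\Big\{e(0),\ \tfrac12+\min_{0\le w\le N^2-1}e(w)\Big\}.$$
Since $e(0)$ is an integer, $F_1(0)\le K+1/2$ if and only if $e$ has a zero in $[0,N^2-1]$. This holds if and only if an orthogonal pair exists. The tree is branching, has $\Theta(N\kappa)$ nodes, and is built in linear time. Its data are half-integers of polynomial magnitude. □

**REMARK 4.1** The conclusion of Theorem 4.3 would contradict the moderate-dimension orthogonal vectors conjecture (see Gao et al. [8]). That conjecture is unproved, and the recent refutations of the Exponential Time Hypothesis (see [16]) remove its traditional support from satisfiability. Theorem 4.2 depends on no conjecture.

## 5. Stochastic Constant Capacitated Lot-Sizing with Backlogging

Let every capacity equal $\mu$, and fix $z_0$. Following Proposition 5.2 of [9], consider the sets
$$\Gamma_t=\{p+m\mu:\ p\in\{z_0\}\cup\{D_k:k\in\mathcal V\},\ m\in\mathbb Z,\ -T\le m\le t\},\qquad t=0,\dots,T.$$
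Each has $\mathcal O(nT)$ elements. By sorting $\Gamma_T$ and filtering it, we obtain all of them in sorted order in $\mathcal O(nT\log n+nT^2)$ time. In this section, the *table* of node $i$ lists $F_i$ on $\Gamma_{t(i)-1}$.

**PROPOSITION 5.1** *The table of node $i$, with optimal decisions, can be computed from the tables of its children in $\mathcal O((|\mathcal C(i)|+1)nT)$ time.*

PROOF. Let $t=t(i)$. The children's tables give $G_i$ on $\Gamma_t$. By induction, every element of $A_i$ has the form $D_k-m\mu$ with $0\le m<\tau(i)$, so $A_i\subseteq\Gamma_t$. If $z\in\Gamma_{t-1}$, then $z$ and $z+\mu$ lie in $\Gamma_t$. Hence (3) uses only known values. One sweep with the queue from the proof of Theorem 4.1 evaluates it for all $z\in\Gamma_{t-1}$. □

On a branching tree most nodes are close to the leaves, where the full value function is much shorter than a table. We therefore use value functions near the leaves and tables near the root.

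**THEOREM 5.1** *For a given initial inventory, SCCLS with backlogging can be solved in $\mathcal O(n^2T)$ time on every scenario tree, and in $\mathcal O((n\log n)^{3/2})$ time on branching trees.*

PROOF. The first bound follows by applying Proposition 5.1 at every node.

For a branching tree, let $H$ be the least positive integer with $2^H\ge\sqrt{n/\log n}$. Apply the second bound of Theorem 4.1 to all subtrees of height $\min\{H,T\}$. This takes $\mathcal O(nH2^H\log n)=\mathcal O((n\log n)^{3/2})$ time. If $T\le H$, we are done.

Otherwise, convert each resulting function into a table by one sweep, and apply Proposition 5.1 at all higher nodes. By (1), at most $\sum_{\tau\ge H}2n/2^\tau=4n/2^H$ nodes have height at least $H$. Since $T=\mathcal O(\log n)$, the additional time is $\mathcal O(n^2T/2^H)=\mathcal O((n\log n)^{3/2})$. A plan is recovered from the stored decisions above height $H$, and from (3) at the remaining nodes. □

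## 6. Conclusions

On branching trees, the optimal value function of SCLS with backlogging can be computed in $\mathcal O(n^2\log n)$ time, and its worst-case size shows that the exponent 2 cannot be lowered. For a given initial inventory, the uncapacitated problem can be solved in $\mathcal O((n\log n)^{3/2})$ time without any branching assumption. The same bound holds for constant capacities on branching trees.

We leave three questions open. The first is to close the gap between $\Omega(n^2\operatorname{ack}^{-1}(n))$ and $\mathcal O(n^2\log n)$ for the number of breakpoints. The second is whether the exponent $3/2$ for SULS can be reduced. The third is whether $\mathcal O(n^2T)$ for SCCLS can be improved by a polynomial factor on all scenario trees.

## Appendix A. Proof of Lemma 3.1

Write $E=\{e_1<\dots<e_q\}$, with $e_0=-\infty$ and $e_{q+1}=+\infty$. Partition $\Gamma$ into the sets $S_j=\{z\in\Gamma:e_j\le z<e_{j+1}\}$ for $j=0,\dots,q$. Put $P_t=\sum_{r<t}c_r$ and $Q_t=\sum_{r\ge t}c_r$. These functions are affine on each $S_j$, and all their coefficients can be computed in $\mathcal O(\ell(q+1))$ time.

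*Claim.* For $z\in\Gamma$, the value $f_t(z)$ is the least of the following quantities:

1. $g_t(z)$;
2. $\beta_t+\alpha_t(e-z)+g_t(e)$, for $e\in E$ with $e>z$;
3. $\beta_t+\alpha_t(w-z)+Q_t(w)+\Theta(w)$, for $w\in\Gamma$ with $w\ge z$.

Each quantity is at least $f_t(z)$, because $g_t\le Q_t+\Theta$. Conversely, $f_t(z)$ is the least cost of a nondecreasing sequence of levels in $\Gamma$ for periods $t,\dots,\ell$, starting from $z$, with a setup paid at each increase. Choose an optimal sequence with the fewest increases. If it does not increase in period $t$, its cost is at least quantity 1. If its only increase is in period $t$, its cost is a quantity of type 3.

Otherwise the level rises to some $w$ in period $t$, and next to some $w'$ in a period $t'>t$. Let $w$ vary in $[z,w']$ while both setups are paid. The cost is an affine function of $w$ plus $c_t(w)+\dots+c_{t'-1}(w)$. It is therefore minimized at $z$, at $w'$, or at a point of $E$ strictly between them. The first two cases would give an optimal sequence with fewer increases. So some optimal sequence rises to a point $e>z$ of $E$ in period $t$, and its cost is at least a quantity of type 2. This proves the claim.

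The algorithm has three steps.

*Step 1.* For $1\le j\le q$ and all $t$, compute
$$m_{jt}=\min_{w\in S_j}\{\alpha_tw+Q_t(w)+\Theta(w)\}.$$
Since $Q_t$ is affine on $S_j$, each value is found by binary search on the lower convex hull of the points $(w,\Theta(w))$, $w\in S_j$. The points are sorted, so this step takes $\mathcal O(n+\ell q\log n)$ time.

*Step 2.* For $t=\ell,\dots,1$, put $\rho_{q+1,t}=+\infty$, and for $j=q,\dots,1$ compute
$$g_t(e_j)=c_t(e_j)+f_{t+1}(e_j),$$
$$\rho_{jt}=\min\{\alpha_te_j+g_t(e_j),\ m_{jt},\ \rho_{j+1,t}\},$$
$$f_t(e_j)=\min\{g_t(e_j),\ \beta_t-\alpha_te_j+\rho_{jt}\}.$$
The last equation follows from the claim, since the one extra candidate $\beta_t+g_t(e_j)$ exceeds $g_t(e_j)$. This step takes $\mathcal O(\ell(q+1))$ time.

*Step 3.* For $z\in S_j$, the claim reads
$$f_t(z)=\min\Big\{c_t(z)+f_{t+1}(z),\ \ \beta_t-\alpha_tz+\rho_{j+1,t},\ \min_{w\in S_j,\,w\ge z}\big[\beta_t+\alpha_t(w-z)+Q_t(w)+\Theta(w)\big]\Big\}.$$
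Let $\pi_{jt}$ be the slope of $P_t$ on $(e_j,e_{j+1})$. For $z,w\in S_j$ we have $P_t(z)+Q_t(w)=Q_1(w)-\pi_{jt}(w-z)$. Define
$$R=Q_1+\Theta,\qquad\varphi_j(\delta)=\min_t\{\beta_t+(\alpha_t-\pi_{jt})\delta\}.$$
Unrolling the recursion over $t$ gives
$$f_1(z)=\min\Big\{R(z),\ \ \min_t\big[P_t(z)+\beta_t-\alpha_tz+\rho_{j+1,t}\big],\ \min_{w\in S_j,\,w\ge z}\big[\varphi_j(w-z)+R(w)\big]\Big\}. \tag{6}$$

The middle term of (6) is $+\infty$ for $j=q$, and otherwise it is a minimum of $\ell$ affine functions of $z$. The function $\varphi_j$ is also a minimum of $\ell$ affine functions. Both envelopes are built in $\mathcal O(\ell\log n)$ time and evaluated in $\mathcal O(\log n)$ time per point.

It remains to compute the last term. For $z<z'\le w<w'$, concavity gives
$$\varphi_j(w'-z)+\varphi_j(w-z')\le\varphi_j(w-z)+\varphi_j(w'-z').$$
Split $S_j$ into a lower and an upper half. Consider the matrix with entries $\varphi_j(w-z)+R(w)$, whose rows $z$ run through the lower half in increasing order and whose columns $w$ run through the upper half in decreasing order. The inequality above says that this matrix is Monge. By Aggarwal et al. [1], all row minima of an $a\times a'$ Monge matrix can be found with $\mathcal O(a+a')$ operations and entry evaluations.

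Recursing in both halves, and treating $w=z$ at the singletons, covers all pairs $w\ge z$ with $\mathcal O(|S_j|\log n)$ evaluations. So (6) is evaluated on $S_j$ in $\mathcal O(\ell\log n+|S_j|\log^2n)$ time. Summing over $j$ gives the stated bound.

Finally, store a minimizer with every minimum computed above. For a given $z$, the minimizer in (6) either prescribes no production, or gives the first production period and its target level. If the target comes from a quantity of type 3, there is no further production. Otherwise it lies in $E$, and we continue in the same way with the minimizers from Step 2. Each period is visited at most once, so tracing takes $\mathcal O(\ell)$ time. □
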